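# Fixed Banks versus Template Optimization: The Exact Gain from Adaptive Filters in Signal Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Template optimization (TpopT) searches a signal manifold by gradient descent, so the filters that it applies to the data depend on the data. For accurate estimation, it can be exponentially cheaper than matched filtering. We ask how much this adaptivity is worth for *detection*. We prove that any detector with $m$ adaptively chosen filters can be replaced by a fixed bank of polynomial size, at the price of any constant factor $A>1$ in signal energy. If the false alarm probability may rise by $\alpha$, the bank needs about $m^{A/(A-1)}\alpha^{-1/(A-1)}$ filters, times a polynomial in the signal-to-noise ratio. The bound does not involve the dimension, curvature or volume of the signal family. Both exponents are optimal, already for the time shifts of one waveform. For large $A$, the dependence on the signal-to-noise ratio approaches a fourth power, which is also optimal. For average power, and with one more polynomial factor, the bank can consist of the leading principal components of the family. Estimation behaves differently: there we exhibit an exponential gap on a torus of bounded curvature.

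## 1 Introduction

Many detection tasks ask whether a noisy record contains some member of a *low-dimensional family* of signals. The main cost is that of correlating the record with filters. Matched filtering (MF) chooses its filters in advance, by covering the family with templates (Owen & Sathyaprakash, 1999), and the resulting bank can be compressed by a singular value decomposition (Cannon et al., 2010). Hierarchical searches instead let early outputs decide which filters to apply next (Mohanty & Dhurandhar, 1996).

Yan et al. (2023) pursue the second idea through template optimization. On a $d$-dimensional manifold of curvature $\kappa$, their analysis gives estimation error $r$ at a cost of order $\kappa^d\log(1/\kappa r)$, against $r^{-d}$ for MF. Wang et al. (2025) extend the approach to denoising. The theory in both papers concerns estimation. The experiments of Yan et al., however, concern detection, and they suggest that a smoothed search from one initialization might escape the curse of dimensionality altogether.

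This raises a question. **Can choosing filters from the data make detection exponentially cheaper than it is with the best fixed bank?** Listing every filter that an adaptive search might use is no answer, since the list is in general exponentially long.

Earlier comparisons of adaptive and fixed measurements concern other models. When each measurement has fresh noise, Arias-Castro (2012) shows that adaptivity gives little help in detecting nonnegative or general sparse vectors; see also Castro (2014), and Arias-Castro et al. (2013) and Maiti et al. (2026) for estimation and identification. In template search all filters see the same noise, so a weak response cannot be strengthened by repeating it. Quadratic simulations of adaptive queries are known for dense graph properties (Goldreich & Trevisan, 2003) and rotation-invariant random matrices (see Needell et al., 2022). These rely on symmetry, and for general property testing the gap can be exponential (see Canonne & Gur, 2017). We know of no earlier polynomial simulation for arbitrary signal families.

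Our starting point is that a search which is guided by the signal toward an unusual filter will be guided there *again* when the noise is changed. Such a coincidence reveals the signal, even if the filter is never applied. Our contributions are to:

- Convert every adaptive detector into a fixed bank of polynomial size, for any constant gain in signal energy.
- Determine the optimal exponents of this conversion.
- Show that principal components provide such a bank, and that no similar conversion exists for estimation.

## 2 Problem Formulation and Methods

Let $S\subset\mathbb S^{D-1}$ be a family of signals. After dividing by the noise level, the observation is

$$x=\theta+z,\qquad z\sim\mathcal N(0,I_D).$$

Either $\theta=0$, or $\theta=Rs$ with $s\in S$. We call $R$ the signal-to-noise ratio (SNR); it is $a/\sigma$ in the notation of Yan et al. When $S$ is a manifold, $\kappa(S)$ is the largest curvature in $\mathbb R^D$ of its geodesics.

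**Filter Methods.** An *$m$-filter method* draws a random seed and computes $\langle v_1,x\rangle,\dots,\langle v_m,x\rangle$ in turn. Each filter $v_t\in\mathbb R^D$ and the final output are measurable functions of the seed and the preceding responses. The cost is $m$, the number of inner products with the data. A *detector* $\phi$ is a method with output in $\{0,1\}$. We write $\pi_\phi(\theta)$ for its probability of outputting $1$. It is *$(\alpha,p)$-reliable at SNR $R$* if

$$\pi_\phi(0)\le\alpha\qquad\text{and}\qquad \pi_\phi(Rs)\ge p\quad\text{for all }s\in S.$$

**Fixed Banks.** A *fixed bank* is a method whose filters are deterministic. Its decision rule is unrestricted and may be randomized. Examples include MF, compressed MF, and a perceptron with one hidden layer.

**Template Optimization.** The Riemannian gradient of $-\langle s,x\rangle$ is the projection of $-x$ onto $T_sS$, which costs $d$ filters. TpopT is therefore a filter method with

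$$m=n_{\rm init}\,(d\,n_{\rm step}+1).$$

Its smoothed and trained versions are also filter methods, with other vectors in place of the tangent basis.

## 3 Theory: Limits on Efficiency Gains over Fixed Banks

We give the fixed bank $A$ times as much signal energy as its adaptive competitor. Section 5 shows that a polynomial bound is impossible without such a margin.

**Theorem 1.** *Let $A>1$, $R\ge1$, $\eta>0$ and $\alpha,\epsilon\in(0,\tfrac12]$. For every $m$-filter detector $\phi$ there is a fixed bank $\psi$ such that*

$$\pi_\psi(0)\le\pi_\phi(0)+\alpha,\qquad \pi_\psi(\sqrt A\,\theta)\ge\pi_\phi(\theta)-\epsilon\quad\text{for all }\|\theta\|\le R,\tag{1}$$

*and whose number of filters satisfies*

$$n\le\alpha\Big(\frac m\alpha\Big)^{\frac A{A-1}+\eta}\Big(\frac R\epsilon\Big)^{C}.\tag{2}$$

*Here $C$ depends only on $A$ and $\eta$. Moreover, if $A\ge A_0(\eta)$, one can take*

$$n\le\alpha\Big(\frac{mR^4}{\alpha\,\epsilon^6}\Big)^{1+\eta}.\tag{3}$$

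**Interpretation: An Exchange Rate between Filters and Energy.** The set $S$ does not appear in the theorem. One bank matches $\phi$ at every signal simultaneously. Ignoring $\eta$ and the powers of $R/\epsilon$, a margin of 3 dB costs $m^2/\alpha$ filters, and a margin of 10 dB costs $m^{10/9}\alpha^{-1/9}$.

The exponent can be anticipated from a two-stage search among $N$ candidates. Reducing them to a list of $m$ takes about $\log(N/m)$ nats of evidence. Declaring a detection outright takes about $\log(N/\alpha)$. If $A$ times the former reaches the latter, the second stage is unnecessary. The boundary is $N=\alpha(m/\alpha)^{A/(A-1)}$. Theorem 1 says that, up to powers of the SNR, no number of rounds and no geometric structure improves on this simple tradeoff.

**Implications on Complexity.** Suppose that some version of TpopT detects a $d$-dimensional family, with $m$, $R$ and $1/\alpha$ all polynomial in $d$. Then a fixed bank of polynomial size detects it too, at any constant margin. Conversely, suppose that fixed banks need exponentially many filters at that margin. Then no initialization, smoothing schedule or training can remove the exponential cost. An exponential benefit from adaptivity that survives a constant margin requires an exponentially small false alarm probability or an exponentially large SNR.

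**Proof Ideas.** Run $\phi$ on pure noise, and put in the bank every direction that it queries often. The bank simulates $\phi$, using artificial noise in the remaining directions. If the simulation loses power, then the simulated search must be turning toward the missing part of the signal. That part lies in directions which are rarely queried under pure noise.

We detect this event by splitting the observation into independent copies and running the search on each. We then multiply the projectors onto the rare directions that the runs visit. The product is small under pure noise, and it has a large expected norm when the runs share a preferred direction. Reverse hypercontractivity turns the large expectation into reliable detection.

This argument needs $A>2$. For smaller margins, we split the observation into $K$ weak pieces, of which $\phi$ needs $J$, and remove its dependence on these pieces one at a time. The exponents telescope:

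$$\prod_{j=0}^{J-1}\frac{K-j}{K-j-1}=\frac K{K-J}\approx\frac A{A-1}.$$

Three tools are borrowed. Collecting likely queries is the heavy-query idea from cryptography (Barak & Mahmoody, 2009). The splitting is Gaussian cloning (see Brennan et al., 2018). Reverse hypercontractivity is due to Borell (1982). Complete proofs are in the appendix.

## 4 Nonparametric Fixed Banks via Principal Components

The bank in Theorem 1 is built from the detector that it replaces. For average power, we can instead use a bank that depends only on the distribution of the signals.

Let $\mu$ be a probability measure on $S$. Let $U$ project onto the leading $n'$ eigenvectors of $\Sigma=\int ss^{\mathsf T}d\mu(s)$, with $U=I$ if $n'\ge D$. Put $b=\sqrt A R$, and consider the soft maximum of the compressed template correlations,

$$L(x)=\int\exp\Big(b\langle Us,x\rangle-\tfrac12b^2\|Us\|^2\Big)\,d\mu(s).$$

**Corollary 2.** *Let $n$ be either bound from Theorem 1, and let $n'=\lceil AR^2n/(4\epsilon^2)\rceil$. For every $m$-filter detector $\phi$, some (possibly randomized) threshold test $\psi$ on $L$ satisfies*

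$$\pi_\psi(0)\le\pi_\phi(0)+\alpha,\qquad\int\pi_\psi(\sqrt ARs)\,d\mu(s)\ge\int\pi_\phi(Rs)\,d\mu(s)-2\epsilon.$$

Yan et al. use principal components to define the coordinates in which their search moves. The corollary shows that, with polynomially many components, those coordinates already carry the detection power of every $m$-filter search.

## 5 Extremal Signal Families

With $\epsilon=0.4$, Theorem 1 converts an $(\alpha,0.9)$-reliable detector into a $(2\alpha,\frac12)$-reliable fixed bank. We first show that its exponents cannot be improved for this task, and then turn to estimation.

### 5.1 Time Shifts of One Waveform

The first family consists of the shifts of a multichannel waveform, made of a broadband pulse and a few pure tones. The tones suggest a short list of arrival times, and the pulse confirms one of them.

**Theorem 3.** *Fix $A>1$ and $0<\eta<1/(A-1)$. Let $m$ be sufficiently large, let $\alpha\le10^{-3}$, and suppose that $\log(m/\alpha)\le m^{1/4}$. There are a closed curve $S$ with $\kappa(S)\le6$ and an SNR with $R^2\le\frac{4A}{A-1}\log(m/\alpha)$ such that:*

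1. *some $m$-filter detector is $(\alpha,0.9)$-reliable at SNR $R$;*
2. *every fixed bank that is $(2\alpha,\frac12)$-reliable at SNR $\sqrt AR$ has size*

$$n\ge\alpha\Big(\frac m\alpha\Big)^{\frac A{A-1}-\eta}.\tag{4}$$

The SNR here is logarithmic, so (4) matches (2) in the exponents of both $m$ and $\alpha$. Letting $A\downarrow1$ rules out a polynomial bound at equal SNR. Taking $\alpha=\exp(-m^{1/4}/2)$ shows that adaptivity can give a stretched-exponential saving when false alarms must be extremely rare.

### 5.2 Dependence on the Signal-to-Noise Ratio

**Theorem 4.** *Fix $A\ge1$. Let $k_0(A)\le k\le M$, $m=k+M$ and $\alpha\le0.1$. There are a disjoint union $S$ of $M$ great $(k-1)$-spheres and an SNR with $R^4\asymp_Ak\log^2(m/\alpha)$ such that some $m$-filter detector is $(\alpha,0.9)$-reliable at SNR $R$, while every fixed bank that is $(2\alpha,\frac12)$-reliable at SNR $\sqrt AR$ has size*

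$$n\ge c(A)\,\frac{mR^4}{\log^4(m/\alpha)}.\tag{5}$$

Taking $k=M$ shows that the fourth power in (3) is optimal, however large the constant margin.

### 5.3 Estimation

**Theorem 5.** *Let $d\ge2$ and $R=200d$. There is a flat $d$-dimensional torus $S$ with $\kappa(S)\le2\sqrt3$ such that:*

1. *at SNR $R$, a $2d$-filter method estimates every $s\in S$ to within $0.13$ with probability at least $0.9$;*
2. *at SNR $\sqrt AR$, for any $A\ge1$, a fixed bank that estimates every $s\in S$ to within $0.7$ with probability at least $0.9$ has size*

$$n\ge 2^d/(AR^2).\tag{6}$$

The construction is a smooth analogue of tree-structured signals, for which adaptive sensing is known to help (Soni & Haupt, 2014). Two fixed filters suffice to *detect* this same family.

## 6 Discussion and Limitations

We have determined how many filters adaptivity can save in detection, as a function of the energy margin and the false alarm probability. At ordinary false alarm levels and polynomial SNR, the saving is polynomial for every signal family. For estimation it can be exponential.

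Our comparison counts inner products with the data. It does not count the arithmetic of the decision rule, which may be expensive for the banks in Theorem 1 and Corollary 2. Those banks also use richer rules than the maximum over templates in classical MF. The constants are large, so the results concern scaling and are consistent with the practical gains reported by Yan et al.

For small margins, we have not determined the best power of $R$ in (2). The proof also uses the Gaussian law both to split the observation and to simulate noise. An extension to the non-Gaussian transients of real detectors would need another argument.

# Appendix

## A Overview

Section B proves Theorem 1, and Section C proves Corollary 2. Sections D, E and F prove Theorems 3, 4 and 5.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. We may assume that a method has at most $D$ filters and that they are orthonormal. Indeed, Gram–Schmidt preserves the information in the responses, and a redundant filter can be replaced by a new direction.

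For bounded measurable $F$ and a standard Gaussian vector $g$, define

$$T_\rho F(y)=\mathbb E\,F\big(\rho y+\sqrt{1-\rho^2}\,g\big).$$

## B Proof of Results (2) and (3)

We prove the following explicit form of Theorem 1.

> **Theorem 6.** *In the setting of Theorem 1, let $K>J\ge1$ be integers with $K/J<A$. Set*
> $$\rho=\sqrt{\frac K{JA}},\qquad\gamma=\frac{4\epsilon^2}{J^2R^2},\qquad\Gamma=J(\epsilon\gamma)^{-2/(1-\rho)}.$$
> *Then (1) holds for a fixed bank of size $n\le\alpha(\Gamma^Jm/\alpha)^{K/(K-J)}$.*

To obtain (2), choose $K/J$ so close to $A$ that $K/(K-J)\le A/(A-1)+\eta$. Since $R/\epsilon\ge2$, the remaining factor is at most $(R/\epsilon)^C$.

To obtain (3), take $J=1$, so that $\Gamma\le(R^4/\epsilon^6)^{1/(1-\rho)}$. Choose $K$ large, and then $A_0$ large, so that $K/((K-1)(1-\rho))\le1+\eta$ for all $A\ge A_0$.

**Proof.** *Step 1: Parameters.* Write $k_j=K-j$, so that $k_j\ge2$ for $j<J$. Starting from $m_J=m$, define positive reals $\tau_j,m_j$ for $j=J-1,\dots,0$ by

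$$m_{j+1}\tau_j^{k_j-1}=\alpha\Gamma^{-k_j},\qquad m_j=m_{j+1}/\tau_j.\tag{7}$$

These equations give

$$\frac{\log(m_j/\alpha)}{k_j}=\frac{\log(m_{j+1}/\alpha)+\log\Gamma}{k_{j+1}}.$$

Sum over $j$, and use $\Gamma\ge1$ and $k_{j+1}\ge K-J$. This yields

$$m_0\le\alpha(\Gamma^Jm/\alpha)^{K/(K-J)}.$$

*Step 2: The bank.* A *block* is a pair $b=(y,\omega)$, where $y\in\mathbb R^D$ and $\omega$ is a seed for $\phi$. Let $\mathbf E_u$ denote expectation over independent blocks with $y\sim\mathcal N(u/\sqrt J,I)$ and independent seeds.

Run $\phi$ on $(y_1+\dots+y_J)/\sqrt J$ with seed $\omega_J$. Under $\mathbf E_u$, this input has law $\mathcal N(u,I)$. Let $\Pi_J(b_1,\dots,b_J)$ be the projector onto the filters used. For $j=J-1,\dots,0$, define

$$Q_j(b_1,\dots,b_j)=\mathbf E_0\,\Pi_{j+1}(b_1,\dots,b_j,b),$$

where only the last block $b$ is averaged. Let $\Pi_j(b_1,\dots,b_j)$ project onto the eigenvectors of $Q_j$ with eigenvalue at least $\tau_j$. By downward induction, for all values of the blocks,

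$$\operatorname{rank}\Pi_j\le\frac{\operatorname{tr}Q_j}{\tau_j}\le m_j,\qquad\Pi_j^\perp Q_j\Pi_j^\perp\preceq\tau_jI.\tag{8}$$

The projector $\Pi_0$ is deterministic. Our filters are an orthonormal basis of its range, so $n\le m_0$.

*Step 3: Coincidence statistics.* For $0\le j<J$ and $j<i\le K$, set

$$X_{j,i}=\Pi_j^\perp\,\Pi_{j+1}(b_1,\dots,b_j,b_i)\,\Pi_j^\perp,$$

where $\Pi_j=\Pi_j(b_1,\dots,b_j)$. Given the first $j$ blocks, these $k_j$ matrices are independent and identically distributed. They satisfy $0\preceq X_{j,i}\preceq I$ and $\operatorname{tr}X_{j,i}\le m_{j+1}$. Averaging over the seeds, define

$$F_j(y_1,\dots,y_K)=\mathbb E_\omega\big\|X_{j,j+1}X_{j,j+2}\cdots X_{j,K}\big\|\in[0,1].$$

*Step 4: The decision rule.* Suppose that $x\sim\mathcal N(\sqrt A\theta,I)$, and put $u=\Pi_0\theta$. Draw independent standard Gaussian vectors $g,g',g_1,\dots,g_K$, and let $\bar g$ be the mean of the $g_i$. From the bank responses, form

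$$\tilde x=\Pi_0x+\Pi_0^\perp g,\qquad x'=\frac{\tilde x}{\sqrt A}+\sqrt{1-\frac1A}\,g',\qquad Y_i=\frac{\tilde x}{\sqrt K}+g_i-\bar g.$$

Then $x'\sim\mathcal N(u,I)$. A covariance calculation shows that the $Y_i$ are independent, each with law $\mathcal N(u/(\rho\sqrt J),I)$. Write $Y=(Y_1,\dots,Y_K)$.

The bank $\psi$ outputs $1$ if $\phi$ outputs $1$ on $x'$, or if for some $j<J$,

$$T_\rho F_j(Y)\ge t_j:=(\epsilon\gamma)^{k_j/(1-\rho)}.\tag{9}$$

This rule uses $x$ only through $\Pi_0x$.

*Step 5: False alarms.* Let $\theta=0$, and condition on the first $j$ blocks. By (8), the conditional mean of $X_{j,i}^2\preceq X_{j,i}$ is at most $\tau_jI$. Thus, for any matrix $B$ that is conditionally independent of $X_{j,i}$,

$$\mathbf E_0\|X_{j,i}B\|_F^2\le\tau_j\,\mathbf E_0\|B\|_F^2.$$

Remove the factors of the product from the left, and use $\|X_{j,K}\|_F^2\le m_{j+1}$ for the last one. With Jensen's inequality and (7), we obtain

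$$\mathbf E_0F_j^2\le m_{j+1}\tau_j^{k_j-1}=\alpha\Gamma^{-k_j}.$$

The vector $Y$ is standard Gaussian, and $T_\rho$ is a contraction on Gaussian $L^2$. By Markov's inequality, (9) has probability at most

$$\alpha\Gamma^{-k_j}t_j^{-2}=\alpha J^{-k_j}\le\alpha/J.$$

A union bound gives $\pi_\psi(0)\le\pi_\phi(0)+\alpha$.

*Step 6: Power.* Fix $\|\theta\|\le R$, and put $w=\theta-u$. If $\pi_\phi(u)\ge\pi_\phi(\theta)-\epsilon$, then the run of $\phi$ on $x'$ already gives (1).

Otherwise, Lemma 7 below gives $\mathbf E_u\|\Pi_Jw\|^2>4\epsilon^2$. For each $j$, we have

$$\|\Pi_{j+1}w\|\le\|\Pi_{j+1}\Pi_j^\perp w\|+\|\Pi_jw\|.$$

Since $\Pi_0w=0$, Minkowski's inequality shows that some $j<J$ satisfies

$$\mathbf E_u\,w^{\mathsf T}X_{j,j+1}w=\mathbf E_u\|\Pi_{j+1}\Pi_j^\perp w\|^2\ge4\epsilon^2/J^2.$$

Let $\bar X=\mathbf E_u[X_{j,j+1}\mid b_1,\dots,b_j]$. As $\|w\|\le R$, we get $\mathbf E_u\|\bar X\|\ge\gamma$. By conditional independence, the conditional mean of $X_{j,j+1}\cdots X_{j,K}$ is $\bar X^{k_j}$. Since $\bar X$ is symmetric, two applications of Jensen's inequality give

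$$\mathbf E_uF_j\ge\mathbf E_u\|\bar X\|^{k_j}\ge\gamma^{k_j}.$$

Apply Lemma 8 to $F_j$, with $\nu=(u,\dots,u)/\sqrt J$. Because $t_j\le(\epsilon\gamma^{k_j})^{1/(1-\rho)}$, the event (9) has probability at least $1-\epsilon$. Hence $\pi_\psi(\sqrt A\theta)\ge1-\epsilon\ge\pi_\phi(\theta)-\epsilon$. $\square$

### B.1 Supporting Lemmas

The first lemma is the standard divergence calculation for adaptive measurements, as in Arias-Castro (2012).

**Lemma 7.** *Let $\Pi$ be the random projector onto the filters used by a method. The laws of its output on $\mathcal N(u,I)$ and on $\mathcal N(u+w,I)$ are within total variation distance*

$$\tfrac12\big(\mathbb E\|\Pi w\|^2\big)^{1/2},$$

*where the expectation is for the run on $\mathcal N(u,I)$.*

**Proof.** Given the seed and the first $t-1$ responses, the noise orthogonal to $v_1,\dots,v_{t-1}$ remains standard Gaussian. This follows by induction on $t$. The next response therefore has law $\mathcal N(\langle v_t,\theta\rangle,1)$ when the mean is $\theta$. By the chain rule, the Kullback–Leibler divergence of the first transcript law from the second is

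$$\tfrac12\,\mathbb E\sum_t\langle v_t,w\rangle^2=\tfrac12\,\mathbb E\|\Pi w\|^2.$$

Pinsker's inequality completes the proof. $\square$

**Lemma 8.** *Let $F$ be measurable with values in $[0,1]$, let $0<\rho<1$, and set $f=\mathbb EF(\nu+g)$. If $Y\sim\mathcal N(\nu/\rho,I)$, then*

$$\mathbb P\big(T_\rho F(Y)<(\epsilon f)^{1/(1-\rho)}\big)\le\epsilon.$$

**Proof.** Assume $f>0$, and put $G=F(\nu+\cdot)$. Then $T_\rho F(Y)$ has the law of $T_\rho G(g)$. Take $p=1-\rho$ and $q=1-1/\rho<0$. Since $0\le G\le1$, we have $\|G\|_p\ge f^{1/p}$. Markov's inequality and Fact 9 give

$$\mathbb P(T_\rho G(g)<t)\le t^{|q|}\,\mathbb E(T_\rho G(g))^q\le\big(t/f^{1/p}\big)^{|q|}.$$

At $t=(\epsilon f)^{1/p}$, the right side is $\epsilon^{1/\rho}\le\epsilon$. $\square$

**Fact 9** (Borell, 1982; see also Mossel et al., 2013). *For $G\ge0$, write $\|G\|_p=(\mathbb EG(g)^p)^{1/p}$. If $q<p<1$ are nonzero and $0\le\rho\le\sqrt{(1-p)/(1-q)}$, then $\|T_\rho G\|_q\ge\|G\|_p$.*

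## C Proof of Corollary 2

Take the bank of Theorem 1, with projector $\Pi_0$, and run it on $Ux+U^\perp g$. This is a randomized test based on $Ux$, with the same false alarm probability. Under the signal $bs$, its input has mean $bUs$.

By Lemma 7, its power changes by at most $\frac b2\|\Pi_0U^\perp s\|$. Since $\operatorname{tr}\Sigma=1$, we have $\|U^\perp\Sigma U^\perp\|\le1/n'$. The average change is therefore at most

$$\frac b2\sqrt{\operatorname{tr}(\Pi_0U^\perp\Sigma U^\perp)}\le\frac b2\sqrt{n/n'}\le\epsilon.$$

Finally, $L$ is the likelihood ratio of $Ux$ for $s\sim\mu$ against pure noise. By the Neyman–Pearson lemma, a threshold test on $L$ does at least as well. $\square$

## D Proof of Result (4)

Put $\Lambda=\log(m/\alpha)$. Asymptotic notation refers to $m\to\infty$, uniformly in the allowed $\alpha$, with $A$ and $\eta$ fixed. Let $\beta=\frac A{A-1}-\frac\eta2>1$. Since $\beta<A/(A-1)$, we can fix $h$ with

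$$\beta-1<h<\beta/A.$$

Set

$$N=\lceil\alpha e^{\beta\Lambda}\rceil,\qquad r_1^2=2h\Lambda,\qquad r_2^2=(2h+4)\Lambda,\qquad R^2=r_1^2+r_2^2.$$

Then $m\le N\le2me^{(\beta-1)\Lambda}$. Also $h<1/(A-1)$, which gives the stated bound on $R$.

**The Curve.** Let $k=\lceil2A^2r_1^4\log(4N)\rceil=O(\Lambda^3)$. We work in $\mathbb C^k\oplus\mathbb C^N$ with its real inner product. For $t\in\mathbb R/\mathbb Z$, define vectors in the two summands by

$$u(t)=\frac{r_1}{\sqrt k}\big(e^{2\pi\mathrm i\nu_lt}\big)_{l=1}^k,\qquad w(t)=\frac{r_2}{\sqrt N}\big(e^{2\pi\mathrm i\nu t}\big)_{\nu=1}^N.$$

Choose $\nu_1,\dots,\nu_k$ independently and uniformly from $\{1,\dots,N\}$. For $0<j<N$,

$$\langle u(t),u(t+j/N)\rangle=\frac{r_1^2}k\sum_l\cos(2\pi\nu_lj/N),$$

and the summands have mean zero. By Hoeffding's inequality, this exceeds $1/A$ in absolute value with probability at most $2e^{-k/(2A^2r_1^4)}\le1/(2N)$. We can therefore fix the frequencies so that, for all $t$ and $0<j<N$,

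$$|\langle u(t),u(t+j/N)\rangle|\le1/A,\qquad\langle w(t),w(t+j/N)\rangle=0.\tag{10}$$

The second identity holds for every choice of frequencies.

Let $S$ be the curve $s(t)=(u(t)+w(t))/R$. It is embedded because $w$ contains the frequency $1$, and it has constant speed. Using $r_2^2\ge R^2/2$ and $\sum_{\nu\le N}\nu^2\ge N^3/3$, we find

$$\tfrac16(2\pi N)^2\le\|\dot s\|^2\le(2\pi N)^2,\qquad\|\ddot s\|\le(2\pi N)^2.$$

Hence $\kappa(S)=\|\ddot s\|/\|\dot s\|^2\le6$.

**The Adaptive Detector.** Put $H=\lceil20\pi R\rceil$ and $\ell=\lfloor m/(2H)\rfloor$. The grid of spacing $1/(HN)$ is a union of $H$ subgrids of spacing $1/N$. The detector proceeds as follows.

1. Read the $2k$ real coordinates in the first summand. These determine the score $\langle u(t),x\rangle/r_1$ at every grid point.
2. In each subgrid, keep the $\ell$ points with the largest scores.
3. Output $1$ if $\langle w(t),x\rangle/r_2\ge r_2-2$ at some retained point.

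This uses at most $2k+m/2\le m$ filters, since $k=O(m^{3/4})$.

Under pure noise, the retained points are independent of the second summand. The false alarm probability is thus at most $me^{-(r_2-2)^2/2}\le me^{-\Lambda}=\alpha$ for large $m$.

Now suppose that the signal is at a grid point $t$. Each of the events

$$\langle u(t),x\rangle/r_1\ge r_1-2,\qquad\langle w(t),x\rangle/r_2\ge r_2-2$$

fails with probability below $0.023$. By (10), the other scores in the subgrid of $t$ have mean at most $1$ for large $m$. The expected number of them that reach $r_1-2$ is at most

$$Ne^{-(r_1-3)^2/2}\le2m\,e^{(\beta-1-h)\Lambda+3r_1}=o(\ell).$$

By Markov's inequality, fewer than $\ell$ of them do so with probability $1-o(1)$. The power at $t$ is therefore at least $0.954-o(1)$.

Every signal $Rs(t)$ is within $\pi R/H\le1/20$ of a grid signal. By Lemma 7, this changes the power by at most $0.025$. The detector is thus $(\alpha,0.9)$-reliable.

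**Fixed Banks.** Let $\psi$ be a fixed bank with projector $\Pi$, size $n\le N/(25Ar_2^2)$ and $\pi_\psi(0)\le2\alpha$. Write $u_j=u(j/N)$ and $w_j=w(j/N)$. The vectors $w_j/r_2$ are orthonormal, so Lemma 7 gives

$$\frac1N\sum_j\big|\pi_\psi(\sqrt A(u_j+w_j))-\pi_\psi(\sqrt Au_j)\big|\le\frac12\sqrt{\frac{Ar_2^2n}N}\le0.1.\tag{11}$$

Let $P_j=\mathcal N(\sqrt Au_j,I)$, and let $L_j$ be its likelihood ratio against pure noise. Put $\bar L=N^{-1}\sum_jL_j$ and $T=1/(10\alpha)\ge100$. Splitting according to whether $\bar L>T$ gives

$$\frac1N\sum_j\pi_\psi(\sqrt Au_j)\le2\alpha T+\frac1N\sum_jP_j(\bar L>T).\tag{12}$$

Under $P_j$, the variable $\log L_j$ is Gaussian with mean $Ah\Lambda$ and variance $2Ah\Lambda$. Since $Ah<\beta$ and $\log(NT/2)\ge\beta\Lambda-\log20$, we have $P_j(L_j/N>T/2)=o(1)$.

For $i\ne j$, the mean of $L_i$ under $P_j$ is $e^{A\langle u_i,u_j\rangle}\le e$. So $N^{-1}\sum_{i\ne j}L_i$ exceeds $T/2$ with probability at most $2e/T<0.06$.

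By (11) and (12), the average power of $\psi$ is at most $0.1+0.2+0.06+o(1)<\frac12$. A reliable bank therefore has

$$n>\frac N{25Ar_2^2}\ge\alpha e^{(\beta-\eta/2)\Lambda}$$

for large $m$. This is (4). $\square$

## E Proof of Result (5)

Set

$$T=\sqrt{2\log(M/\alpha)},\qquad r_1^2=\frac{\sqrt k}{4A},\qquad r_2=\frac{2\sqrt k\,(T+2)}{r_1},\qquad R^2=r_1^2+r_2^2.$$

Then $r_2^2=16A\sqrt k(T+2)^2$, so $R^4\asymp_Ak\log^2(m/\alpha)$. In $\mathbb R^k\oplus(\mathbb R^k\otimes\mathbb R^M)$, take

$$S=\big\{(r_1\xi,\ r_2\,\xi\otimes e_j)/R:\ \xi\in\mathbb S^{k-1},\ 1\le j\le M\big\}.$$

**The Adaptive Detector.** Read the component $y$ of $x$ in the first summand, and put $v=y/\|y\|$. Apply the $M$ filters $v\otimes e_j$, and output $1$ if some response is at least $T$. The false alarm probability is at most $Me^{-T^2/2}=\alpha$.

Under the signal indexed by $(\xi,j)$, the inequalities $\langle y,\xi\rangle\ge\frac34r_1$ and $\|y\|\le\frac32\sqrt k$ hold with probability tending to $1$ as $k\to\infty$. On this event, the $j$th response has conditional variance $1$ and conditional mean

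$$r_2\langle v,\xi\rangle\ge\frac{r_1r_2}{2\sqrt k}=T+2.$$

The power is therefore at least $0.9$ for $k\ge k_0(A)$.

**Fixed Banks.** Suppose that $n\le Mk^2/(16A^2r_2^4)$. Give the bank the first summand for free. Its remaining information is a projection $P$ of rank at most $n$ in the second summand. Some diagonal $k\times k$ block $P_{jj}$ satisfies

$$\|P_{jj}\|_F^2\le\operatorname{tr}P_{jj}\le n/M.$$

Fix this $j$, and draw $\xi$ uniformly from $\{\pm k^{-1/2}\}^k$. We use the second moment method (Ingster & Suslina, 2003). The $\chi^2$ divergence of the observed mixture from pure noise satisfies

$$1+\chi^2=\mathbb E\,e^{\xi^{\mathsf T}B\xi'},\qquad B=A(r_1^2I+r_2^2P_{jj}),$$

where $\xi'$ is an independent copy of $\xi$. Our choices give

$$\|B\|_F\le Ar_1^2\sqrt k+Ar_2^2\sqrt{n/M}\le k/2.$$

Apply $\cosh t\le e^{t^2/2}$ first to the coordinates of $\xi'$ and then to those of $\xi$. This replaces them by independent Gaussian vectors, and gives

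$$1+\chi^2\le\mathbb E\,e^{g^{\mathsf T}Bg'/k}=\prod_i\Big(1-\frac{\lambda_i(B)^2}{k^2}\Big)^{-1/2}\le e^{\|B\|_F^2/k^2}\le e^{1/4}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<0.27$. Hence a bank with false alarm probability at most $2\alpha$ has average power below $2\alpha+0.27<\frac12$. A reliable bank must have

$$n>\frac{Mk^2}{16A^2r_2^4}=\frac{Mk}{4096A^4(T+2)^4}.$$

Since $M\ge m/2$ and $R^4\asymp_Ak(T+2)^4$, this proves (5). $\square$

## F Proof of Result (6)

**The Torus.** Write $c(t)=(\cos t,\sin t)$ and $c_\ell(\xi)=c(\xi_1)\otimes\cdots\otimes c(\xi_\ell)$. Let $p_d=\frac12$, and let $p_\ell=\frac1{2(d-1)}$ for $\ell<d$. Define

$$s(\xi)=\big(\sqrt{p_\ell}\,c_\ell(\xi)\big)_{\ell=1}^d\in\mathbb R^2\oplus\mathbb R^4\oplus\dots\oplus\mathbb R^{2^d},\qquad\xi\in(\mathbb R/2\pi\mathbb Z)^d.$$

This is a unit vector, and its components determine $\xi_1,\dots,\xi_d$ in turn. Since $c$ and $\dot c$ are orthonormal,

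$$\|\partial_vc_\ell\|^2=\sum_{i\le\ell}v_i^2,\qquad\|\partial_v^2c_\ell\|^2=\Big(\sum_{i\le\ell}v_i^2\Big)^2+4\sum_{i<j\le\ell}v_i^2v_j^2\le3\|v\|^4.$$

The induced metric is constant, so the torus is flat and its geodesics are straight lines in $\xi$. As $\|\partial_vs\|^2\ge\|v\|^2/2$, its curvature is at most $2\sqrt3$.

**The Adaptive Estimator.** Start with $\hat c_0=c_0=1$. At stage $\ell$, apply the filters $\hat c_{\ell-1}\otimes e_1$ and $\hat c_{\ell-1}\otimes e_2$ in the $\ell$th summand. With $q_\ell=\langle\hat c_\ell,c_\ell(\xi)\rangle$, the pair of responses is

$$y_\ell=R\sqrt{p_\ell}\,q_{\ell-1}\,c(\xi_\ell)+g_\ell,$$

where the $g_\ell$ are independent standard Gaussian vectors in $\mathbb R^2$. Set $\hat c_\ell=\hat c_{\ell-1}\otimes y_\ell/\|y_\ell\|$, and finally output $\hat s=(\sqrt{p_\ell}\,\hat c_\ell)_\ell$.

By Markov's inequality, $\sum_\ell\|g_\ell\|^2\le20d$ with probability at least $0.9$. Work on this event. If $q_{\ell-1}\ge\frac12$, the signal in $y_\ell$ has length at least $R/(2\sqrt{2d})$. Therefore

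$$1-\Big\langle\frac{y_\ell}{\|y_\ell\|},c(\xi_\ell)\Big\rangle=\frac12\Big\|\frac{y_\ell}{\|y_\ell\|}-c(\xi_\ell)\Big\|^2\le\frac{16d\,\|g_\ell\|^2}{R^2}.$$

Induction gives $q_\ell\ge1-320d^2/R^2=0.992$ for every $\ell$. Hence

$$\|\hat s-s\|^2=2\sum_\ell p_\ell(1-q_\ell)\le0.016<0.13^2.$$

**Fixed Banks.** The vectors $c_d(\xi)$ with $\xi\in\{0,\pi/2\}^d$ form an orthonormal basis of the last summand. For a bank with projector $\Pi$ and size $n$, one of them satisfies $\|\Pi c_d(\xi)\|^2\le n2^{-d}$.

Obtain $\xi'$ by adding $\pi$ to $\xi_d$. Then $s(\xi)-s(\xi')=\sqrt2\,c_d(\xi)$, which has length greater than $1.4$. A successful estimator thus has output laws at these two signals that are at least $0.8$ apart in total variation. Lemma 7 gives

$$0.8\le\tfrac12\sqrt{2AR^2n2^{-d}},$$

which implies (6).

For detection, the two coordinates of the first summand suffice: they contain a signal of length at least $140\sqrt d$ for every $\xi$. $\square$
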